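# Federated Best Arm Identification at Finite Confidence: Heterogeneous Clients Cost a Polynomial Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Karthik, Tan and Chee studied best arm identification with a server, $K$ Gaussian arms, and $M$ clients that each hold a subset of the arms. They showed that, as the error probability $\delta$ vanishes, communicating at the instants $\lceil(1+\lambda)^r\rceil$ attains their lower bound $c^*(v)\log(1/\delta)$ within a factor $2(1+\lambda)$. We determine how much of this guarantee can hold at finite $\delta$. In the worst case over the clients' subsets, and up to logarithmic factors, the optimal expected stopping time under this schedule is $c^*(v)\,[\log(1/\delta)+\sqrt K+\lambda K]$ for $0<\lambda\le1$. With $R$ adaptively timed communication rounds, $\lambda K$ is replaced by $K/R$. The term $\sqrt K$ remains even if the clients communicate at every step. The number of rounds needed to come within a factor $\alpha$ of the lower bound therefore scales as $K/\alpha$, whereas $O(\log K)$ rounds suffice when every client holds every arm. We also show how many clients it takes to force these losses. The lower bounds embed pointer chasing in the overlaps between the subsets, and they hold even if the hardness of the instance is known and all clients see the same means.

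## 1 Introduction

In fixed-confidence best arm identification, a learner samples arms until it can name the best one with error probability at most $\delta$. A change of measure shows that this takes time at least about $c^*(v)\log(1/\delta)$ on an instance $v$, and the bound is attained as $\delta\to0$ [2]. For a single bandit with $K$ arms, $c^*(v)$ is also a good guide at finite $\delta$: once the scale of the instance is known, the optimal time exceeds the bound by at most a factor logarithmic in $K$ [3, 4]. This paper shows that the federated problem behaves differently.

### 1.1 Problem Setup and Objective

We work in the model of Chen, Karthik, Tan and Chee [1]. Client $m$ can pull the arms in a set $S_m\subseteq[K]$ and wants to find the best of them. The value of an arm is its mean averaged over the clients that hold it. Clients sample in parallel and communicate through a server.

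An algorithm is called *almost-optimal up to $\alpha$* in [1] if its expected stopping time is at most $\alpha\,c^*(v)\log\frac1{4\delta}$. The algorithm Het-TS$(\lambda)$ of [1] communicates at exponentially spaced instants and achieves $\alpha=2(1+\lambda)$ in the limit $\delta\to0$. A lower bound on the number of rounds in terms of $\alpha$ is left open in [1, Remark 1].

We ask which values of $\alpha$ are achievable at a given $\delta$, and with how much communication. We measure performance by the *overhead* $\mathbb E_v[\tau]/c^*(v)$ on instances of roughly equal hardness, so that the cost of adapting to an unknown hardness plays no role.

### 1.2 A Motivating Example

Consider the market survey of [1]. A retailer stocks one regional brand and two national brands that are nearly tied. The tie has to be resolved only if the regional brand is worse than both. Resolving it is a job for the many retailers that stock the national brands. Whether the job is needed is known first to the few that stock the regional one.

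The constant $c^*(v)$ assumes that every client knows from the start which comparisons matter. An algorithm has to wait for this information, or spread its effort over all the comparisons that might matter. Our construction arranges many such dependencies in a chain.

### 1.3 Contributions

For fixed $\delta\le1/4$ and $M\ge K$, the optimal overhead on the worst family of subsets is the smaller of the two entries in each row below. Here $\widetilde\Theta(x)$ hides powers of $\log x$. For general $\delta$, a term of order $\log(1/\delta)$ is added.

| Communication | Limit set by the arms | Limit set by the clients |
|---|---|---|
| Unrestricted | $\widetilde\Theta(\sqrt K)$ | $\widetilde\Theta(\log K\log M)$ |
| $R\ge6$ rounds in expectation | $\widetilde\Theta(\sqrt K+K/R)$ | $M^{\Theta(1/R)}$ for fixed $R$ |
| At instants $\lceil(1+\lambda)^r\rceil$, $\lambda\le1$ | $\widetilde\Theta(\sqrt K+\lambda K)$ | $e^{\Theta(\sqrt{\log M})}$ for fixed $\lambda$ |

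- We show that $c^*(v)$ can underestimate the stopping time of every algorithm by a factor $\widetilde\Omega(\sqrt K)$ (Theorem 3.3).
- We show that almost-optimality up to $\alpha$ can require $\Omega\big(K/(\alpha\log\frac1{4\delta}\log^6K)\big)$ rounds (Corollary 3.5). This is a bound of the kind requested in [1], and it allows adaptively chosen communication instants.
- We show that exponentially sparse communication can cost a factor $\widetilde\Omega(\lambda K)$ (Theorem 3.6). For fixed $\lambda$ and $\delta$, no algorithm with this schedule beats uniform sampling in the worst case by more than logarithmic factors. Already for $M=K$, the loss exceeds every power of $\log K$.
- We give one algorithm that attains all the entries of the table (Corollary 5.2). In particular, the polynomial losses do require very many clients.

### 1.4 Related Works

**Federated bandits:** The closest lower bound is that of Karpov and Zhang [5]. When every client holds every arm, they show that $R$ rounds cost a factor $K^{\Theta(1/R)}$ for $R$ up to order $\log K/\log\log K$, and that $O(\log K)$ rounds suffice for any $M$. With general subsets, we find that the cost decays only as $K/R$ and does not fall below $\sqrt K$. Réda, Vakili and Kaufmann [6] combine phased elimination with optimised allocations in a related weighted model. They count total pulls rather than parallel time.

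**Collaborative and batched bandits:** Trade-offs between rounds and time for identical agents were studied by Hillel et al. [7] and by Tao, Zhang and Zhou [8]. Tuynman and Degenne [9] extend the fixed-confidence bound of [8] to other pure exploration problems. These fixed-confidence bounds come from not knowing the hardness and are logarithmic in its range. Ours hold when the hardness is known up to a constant.

**Finite-confidence lower bounds:** Simchowitz, Jamieson and Recht [10] showed that asymptotic bounds miss part of the cost of adaptive sampling. For one bandit, the missing term is the gap entropy [3, 4], which is at most $\log K$. Polynomial gaps are known for combinatorial pure exploration [11]. In our instances each client solves an ordinary best arm problem, and the loss comes from clients waiting for one another.

**Techniques:** Pointer chasing is a classical source of round lower bounds [12]. Lemma C.1 uses the standard $\chi^2$ calculation for a sparse mixture, and Lemma C.2 is a maximal agreement coupling [13]. Our algorithm uses successive elimination [14, 6], the explore-then-verify scheme of Karnin [15], and the eigenvector allocation of [1]. The new ingredients are the encoding of a pointer chase by overlapping subsets while $c^*(v)$ stays small, its analysis under noisy parallel sampling, and a split of the arms into light and heavy ones that yields the matching upper bound.

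## 2 Notations and Preliminaries

Logarithms are natural unless a base is shown. An *overlap pattern* is a family $S_1,\dots,S_M\subseteq[K]$ that covers $[K]$ and has $|S_m|\ge2$. Let $\mathcal N_i=\{m:i\in S_m\}$ and $M_i=|\mathcal N_i|$.

At each time step, every client $m$ pulls one arm $i\in S_m$ and observes an independent Gaussian with mean $\mu_{i,m}$ and variance one. Put $\mu_i=M_i^{-1}\sum_{m\in\mathcal N_i}\mu_{i,m}$. Let $\mathcal P$ be the set of instances $v=(\mu_{i,m})$ in which each $a_m^*=\arg\max_{i\in S_m}\mu_i$ is unique. The gap of arm $i$ is
$$\Delta_i=\min_{m\in\mathcal N_i}\Big|\mu_i-\max_{j\in S_m\setminus\{i\}}\mu_j\Big|.$$

An algorithm communicates at integer instants $0=b_0<b_1<\cdots$. At $b_r$, all data may be shared and the next instant $b_{r+1}$ is chosen. Between instants, each client may adapt to its own observations. Shared randomness is allowed. The algorithm stops at an instant $\tau=b_{\mathfrak r}$ with $\mathfrak r\ge1$ and recommends one arm per client. This includes the algorithms of [1], whose instants are fixed in advance.

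An algorithm is *$\delta$-PAC* if, on every $v\in\mathcal P$, it stops almost surely and all its recommendations are correct with probability at least $1-\delta$. It is *$\lambda$-exponential* if $b_1,b_2,\dots$ lie in $\{\lceil(1+\lambda)^s\rceil:s\in\mathbb N\}$.

Let $\Gamma$ be the set of allocations $\omega$, consisting of one probability vector $(\omega_{i,m})_{i\in S_m}$ per client. The hardness of $v$ is defined by
$$c^*(v)^{-1}=\max_{\omega\in\Gamma}\ \inf_{v'\in\mathcal P:\,a^*(v')\ne a^*(v)}\ \sum_m\sum_{i\in S_m}\omega_{i,m}\frac{(\mu_{i,m}-\mu'_{i,m})^2}{2}.$$
We use two results of [1]. By its Proposition 3.1, every $\delta$-PAC algorithm has $\mathbb E_v[\tau]\ge c^*(v)\log\frac1{4\delta}$. By its Lemma 3.2, with $V_i(\omega)=M_i^{-2}\sum_{m\in\mathcal N_i}\omega_{i,m}^{-1}$,
$$2\min_{\omega\in\Gamma}\max_i\frac{V_i(\omega)}{\Delta_i^2}\ \le\ c^*(v)\ \le\ 4\min_{\omega\in\Gamma}\max_i\frac{V_i(\omega)}{\Delta_i^2}.\tag{1}$$

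For $H>0$, define
$$\mathcal P_H=\{v\in\mathcal P:H/300\le c^*(v)\le H\},\qquad \mathrm{ov}_H(\Pi)=\sup_{v\in\mathcal P_H}\frac{\mathbb E_v^\Pi[\tau]}{c^*(v)}.$$
The algorithm $\Pi$ may depend on $H$ and on the pattern. It is almost-optimal up to $\alpha$ on $\mathcal P_H$ exactly when $\mathrm{ov}_H(\Pi)\le\alpha\log\frac1{4\delta}$.

Finally, let $\phi_i=M_i^{-1/2}\mathbf 1_{\mathcal N_i}\in\mathbb R^M$, which is a unit vector. For $p\in[0,\infty)^K$, let $\rho(p)$ be the largest eigenvalue of $B(p)=\sum_i(p_i/M_i)\phi_i\phi_i^\top$. The function $\rho$ is monotone and homogeneous of degree one. The next lemma puts the eigenvector allocation of [1] in the form we need.

**Lemma 2.1.**

(a) *With at most $\rho(p)+K$ pulls per client, one can obtain, for every $i$ with $p_i>0$, an unbiased Gaussian estimate of $\mu_i$ with variance at most $1/p_i$.*

(b) *$\rho(\Delta^{-2})\le c^*(v)/2$, where $\Delta^{-2}=(\Delta_i^{-2})_{i\in[K]}$.*

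(c) *$\max_i p_i/M_i\le\rho(p)\le\sum_ip_i/M_i$.*

All proofs are in the appendices.

## 3 Lower Bound: Converse

We first construct a family of instances and state one property that every correct algorithm has on it. The three lower bounds follow by choosing the parameters of the family.

### 3.1 The Hard Instances

Fix $H>0$ and integers $q\ge8$, $D\ge1$, $n\ge1$. For $0\le\ell\le D$, put
$$W=2^q,\qquad g_\ell=nD\,W^{D+\ell},\qquad \epsilon_\ell=\sqrt{\frac{144\,q}{g_\ell H}}.$$
Since $q\ge8$,
$$\epsilon_{\ell-1}=\sqrt W\,\epsilon_\ell\ge2q\,\epsilon_\ell.\tag{2}$$

**Arms:** Each *level* $\ell\in[D]$ has $W$ *cells* $(\ell,w)$, indexed by $w\in\{0,1\}^q$. Each cell has $2q$ *blocks* $(\ell,w,j,s)$, indexed by $j\in[q]$ and $s\in\{0,1\}$. Each block has $n$ arms. There are two further arms, $\top$ and $\circ$.

**Clients:** There are two kinds.

- For each $\ell\in[D]$ and $u\in[n]$, there is a group of $g_\ell$ *workers*. Each holds $\top$, $\circ$, and the $u$-th arm of every block of level $\ell$.
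- For each sequence $(w_1,\dots,w_{D+1})$ in $\{0,1\}^q$ with $w_1=0$, there is one *path client*. It holds $\circ$ and all arms of the blocks $(\ell,w_\ell,j,(w_{\ell+1})_j)$, for $\ell\in[D]$ and $j\in[q]$.

The pattern does not depend on $H$. It has
$$2qnDW+2\ \text{ arms and at most }\ W^D+2n^2DW^{2D}\le n^2W^{3D}\ \text{ clients}.\tag{3}$$

**Means:** All holders of an arm see the same mean. Set $\mu_\top=\epsilon_0$ and $\mu_\circ=0$. Choose permutations $\pi_1,\dots,\pi_D$ of $\{0,1\}^q$, and call $\pi_\ell(w)$ the *label* of cell $(\ell,w)$. Every block $(\ell,w,j,s)$ with $s\ne\pi_\ell(w)_j$ contains one *marked* arm, of mean $j\epsilon_\ell$. All other arms of level $\ell$ have mean $-\epsilon_\ell$.

The *true path* is given by $J_1=0$ and $J_{\ell+1}=\pi_\ell(J_\ell)$. Under the *hard prior*, the permutations and the positions of the marked arms within their blocks are independent and uniform.

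**Lemma 3.1.** *Every such instance lies in $\mathcal P_H$. The path client $(J_1,\dots,J_{D+1})$ is the only client whose best arm is $\circ$.*

The hardness is small because a path client that leaves the true path picks up a marked arm, which dominates all the deeper arms it holds. Only one cell per level therefore needs accurate estimates, and workers who knew the true path could examine these $D$ cells in parallel.

The next result says that an algorithm must either examine a constant fraction of the $W$ cells in a level or proceed essentially one level at a time.

**Proposition 3.2.** *Let $h=10^{-8}H/q^5$, and run any algorithm whose error probability is at most $1/4$ on each of these instances. Under the hard prior, with probability at least $1/2$, one of the following holds:*

(i) *$\tau>Wh/100$;*

(ii) *there are communication instants $0=t_0<t_1<\dots<t_k\le\tau$ with $k\ge D/2$ and $t_a-t_{a-1}>h\log(1+n)$ for all $a\in[k]$.*

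In the rest of this section, $\delta\le1/4$, and $c$ and $x_0$ denote positive absolute constants.

### 3.2 Lower Bound on the Expected Stopping Time

**Theorem 3.3.** *Let $M\ge K\ge x_0$ and $\Psi=\min\{\sqrt K,\ \log K\log M\}$. There is a pattern with at most $K$ arms and at most $M$ clients on which, for every $H>0$, every $\delta$-PAC algorithm satisfies*
$$\mathrm{ov}_H(\Pi)\ge c\,\Psi/\log^7\Psi.$$

This theorem places no restriction on communication. It applies to a central controller that sees every observation at once and chooses every pull.

### 3.3 Lower Bound on the Expected Number of Communication Rounds

**Theorem 3.4.** *Let $R\in\mathbb N$ and suppose that $X=\min\{K/R,\ M^{1/(24R)}\}\ge x_0$. There is a pattern with at most $K$ arms and at most $M$ clients on which, for every $H>0$, every $\delta$-PAC algorithm with $\sup_{v\in\mathcal P_H}\mathbb E_v[\mathfrak r]\le R$ satisfies*
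$$\mathrm{ov}_H(\Pi)\ge c\,X/\log^6X.$$

**Corollary 3.5.** *Let $K\ge x_0$, $\alpha\ge1$ and $\delta\le1/8$. There is a pattern with at most $K$ arms on which, for every $H>0$, every $\delta$-PAC algorithm that is almost-optimal up to $\alpha$ on $\mathcal P_H$ satisfies*
$$\sup_{v\in\mathcal P_H}\mathbb E_v[\mathfrak r]\ \ge\ \frac{c\,K}{\alpha\log\frac1{4\delta}\,\log^6K}.$$

### 3.4 Lower Bound for Exponentially Sparse Communication

**Theorem 3.6.** *Let $0<\lambda\le1$ and suppose that $X=\min\{\lambda K,\ 2^{\sqrt{\lambda\log_2M}/3}\}\ge x_0$. There is a pattern with at most $K$ arms and at most $M$ clients on which, for every $H>0$, every $\lambda$-exponential $\delta$-PAC algorithm satisfies*
$$\mathrm{ov}_H(\Pi)\ge c\,X/\log^7X.$$

Theorem 3.6 applies to Het-TS$(\lambda)$ and to every variant with a different sampling or stopping rule. It is consistent with the guarantee of [1], which concerns the limit $\delta\to0$. It shows that, on some patterns, the factor $2(1+\lambda)$ cannot be reached until $\log(1/\delta)=\widetilde\Omega(\lambda K)$.

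For comparison, Lemma 2.1(b) and (c) give $M_i\Delta_i^2\ge2/H$ on $\mathcal P_H$. So for $H\ge1$, uniform sampling for $O(KH\log(K/\delta))$ steps finds all the best arms with probability $1-\delta$, with no feedback from the server.

## 4 The Heterogeneous Eliminate-and-Verify (Het-EV) Algorithm

The algorithm has five parameters: an initial guess $H_0\ge K$ for the hardness, $\lambda\in[0,1]$, a threshold $\kappa\ge0$, a factor $\gamma\ge2$, and an integer number of phases $P\ge0$. They are *admissible* if
$$\gamma^P>KM\qquad\text{or}\qquad\kappa\ge2\ \text{ and }\ P\ge12(K/\kappa)\log_2K.\tag{4}$$
Arm $i$ is *light* if $\sum_{j\in[K]}\langle\phi_i,\phi_j\rangle\le\kappa$, and *heavy* otherwise. This depends only on the pattern.

The algorithm runs trials $k=0,1,\dots$, each on fresh samples, with
$$A=2(1+\lambda)^{P+2},\quad H_k=A^kH_0,\quad L=\log\big(4A(P+2)K\big),\quad L_k=L+\log\frac{(k+1)^2}{\delta}.$$

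**Communication strategy:** A trial consists of $P+2$ batches with fixed time budgets. If $\lambda=0$, the clients communicate when a budget expires. If $\lambda>0$, they wait until the first instant of the form $\lceil(1+\lambda)^s\rceil$ at or after that time. Spare steps are filled with pulls that are discarded. All instants are thus fixed in advance, as in [1].

**Sampling strategy at each client:** To *estimate a set of arms with radii $\sigma_i$ at level $L'$* means to apply Lemma 2.1(a) with $p_i=2L'/\sigma_i^2$ on the set and $p_i=0$ elsewhere. Given the past, each estimate $\hat\mu_i$ then errs by more than $\sigma_i$ with probability at most $2e^{-L'}$. Trial $k$ proceeds as follows.

1. Estimate the light arms with radii $(32M_iH_k)^{-1/2}$ at level $L$, with budget $\lceil64L\kappa H_k\rceil+K$. Set $C_m=S_m$ for all $m$.
2. For $r=1,\dots,P+1$, let $U_r$ be the set of heavy arms that lie in some $C_m$ with $|C_m|\ge2$, and let $\zeta_r=\sqrt{\rho(\mathbf 1_{U_r})/(32\gamma H_k)}$.
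   - If $r\le P$, estimate $U_r$ afresh with radius $\zeta_r$ at level $L$, with budget $\lceil64L\gamma H_k\rceil+K$. If $r=P+1$, take no samples, and declare the trial void unless $U_r=\emptyset$.
   - For each $m$ with $|C_m|\ge2$, compute $d_{i,m}=\max_{j\in C_m}\hat\mu_j-\hat\mu_i$ for $i\in C_m$. Remove from $C_m$ every $i$ with $d_{i,m}>4\zeta_r$, and store its value $d_{i,m}$.
3. The trial is void unless every $C_m$ is a singleton $\{\hat a_m\}$. Set $d_{\hat a_m,m}=\min_{i\in S_m\setminus\{\hat a_m\}}d_{i,m}$ and $\hat\Delta_i=\min_{m\in\mathcal N_i}d_{i,m}$. The trial is also void if $\rho(\hat\Delta^{-2})>2H_k$.
4. Estimate all arms afresh with radii $\hat\Delta_i/11$ at level $L_k$, with budget $\lceil484L_kH_k\rceil+K$.

A void trial idles through its last batch.

**Stopping and recommendation rules at the server:** After a trial that is not void, the server stops and recommends $(\hat a_m)_m$ if the estimates from step 4 satisfy
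$$\hat\mu_{\hat a_m}-\hat\mu_i>(\hat\Delta_{\hat a_m}+\hat\Delta_i)/11\qquad\text{for all }m\text{ and all }i\in S_m\setminus\{\hat a_m\}.\tag{5}$$
Otherwise the next trial begins.

## 5 Results on the Performance of Het-EV

**Theorem 5.1.** *On every pattern, Het-EV with admissible parameters is $\delta$-PAC. For $v\in\mathcal P$, let $k^*=\min\{k\ge0:H_k\ge c^*(v)\}$. Then $\mathbb E_v[\mathfrak r]\le(P+2)(k^*+2)$ and, for an absolute constant $C$,*
$$\mathbb E_v[\tau]\le C\,H_{k^*}\Big[A(1+\kappa+P\gamma)L+\log\frac{k^*+1}{\delta}\Big].$$

The first batch settles the light arms at a cost proportional to $\kappa$. A heavy arm requires about $\kappa$ arms with a comparable number of holders. The heavy arms therefore occupy only about $K/\kappa$ scales, and this limits the length of any chain of dependencies.

**Corollary 5.2.** *Let $H\ge K\ge4$. On every pattern, Het-EV can be tuned so that $\mathrm{ov}_H=O(\log(1/\delta)+Y)$, for each of the following choices.*

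(a) *$Y=\Psi\log^2\Psi$, if $M\ge K$ and $\Psi$ is as in Theorem 3.3.*

(b) *$Y=\min\{(\sqrt K+K/R)\log^2K,\ R(KM)^{7/R}\log(KR)\}$, with $\mathbb E_v[\mathfrak r]\le R$ on $\mathcal P_H$, for any integer $R\ge6$.*

(c) *$Y=\min\{(\sqrt K+\lambda K)\log^2K,\ e^{O(\sqrt{\log(KM)})}\}$, with a $\lambda$-exponential schedule, for any $\lambda\in(0,1]$.*

Together with Section 3, this proves the table in Section 1.3. Part (b) also shows that Corollary 3.5 is tight up to powers of $\log K$ once $\alpha\log\frac1{4\delta}$ exceeds a constant times $\sqrt K\log^2K+\log(1/\delta)$.

**Remark 1.** The hardness need not be known. Take $H_0=K$ and the parameters that give the first bound in (c). Then $A=O(1)$, and Theorem 5.1 gives, simultaneously for all $v$ with $c^*(v)\ge K$,
$$\mathbb E_v[\tau]=O\Big(c^*(v)\big[\log(1/\delta)+\log\log c^*(v)+(\sqrt K+\lambda K)\log^2K\big]\Big).$$

## 6 Concluding Remarks and Future Work

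When clients hold different subsets of the arms, $c^*(v)$ measures the time needed to verify the answer, and finding the answer can take polynomially longer. In the worst case at fixed confidence, an exponential schedule is optimal up to logarithmic factors only if $\lambda$ is at most about $K^{-1/2}$.

We have not matched the logarithmic factors, or the constants in the exponents of $M^{\Theta(1/R)}$ and $e^{\Theta(\sqrt{\log M})}$. Theorem 3.4 does not cover protocols in which a client can trigger a round between scheduled instants. Our bounds are worst-case over patterns, and it would be useful to find the quantity that determines the overhead of a given pattern.

## A Proof of Lemma 2.1

For $x\in\mathbb R^M$, write $\bar x_i=M_i^{-1}\sum_{m\in\mathcal N_i}x_m$. Then
$$x^\top B(p)x=\sum_ip_i\bar x_i^2,\qquad (B(p)x)_m=\sum_{i\in S_m}p_i\bar x_i/M_i.$$

(a) The matrix $B(p)$ is symmetric and entrywise nonnegative. Concatenating the Perron vectors of its irreducible blocks gives a strictly positive $x$ with $B(p)x\le\rho(p)x$. Let client $m$ pull arm $i$ exactly $n_{i,m}=\lceil p_i\bar x_i/(M_ix_m)\rceil$ times. It makes at most $(B(p)x)_m/x_m+K\le\rho(p)+K$ pulls. If $p_i>0$, the average of the holders' sample means has variance
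$$\frac1{M_i^2}\sum_{m\in\mathcal N_i}\frac1{n_{i,m}}\le\frac1{M_i}\sum_{m\in\mathcal N_i}\frac{x_m}{p_i\bar x_i}=\frac1{p_i}.$$

(b) For strictly positive $\omega\in\Gamma$, Cauchy–Schwarz gives $\bar x_i^2\le V_i(\omega)\sum_{m\in\mathcal N_i}\omega_{i,m}x_m^2$. Hence $\sum_i\Delta_i^{-2}\bar x_i^2\le\|x\|^2\max_iV_i(\omega)/\Delta_i^2$. Minimise over $\omega$ and use (1).

(c) The largest eigenvalue of a sum of positive semidefinite matrices is at least that of each summand and at most the trace of the sum. ∎

## B Proof of Lemma 3.1

**Best arms.** By (2), every arm other than $\top$ has mean at most $\epsilon_0/2$. So $\top$ is the best arm of every worker.

The client of the true path holds no marked arm, so its best arm is $\circ$. Any other path client has a first level $k$ with $w_{k+1}\ne J_{k+1}$. Then $w_k=J_k$, so the client holds a marked arm of level $k$, which beats $\circ$.

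A path client holds at most one marked arm for each pair $(\ell,j)$. By (2), a marked arm of level $\ell$ therefore differs in mean by at least $\epsilon_\ell/2$ from every other arm of that client. In particular, all best arms are unique.

**Gaps.** An unmarked arm of level $\ell$ lies $\epsilon_\ell$ below $\circ$. With the previous paragraphs, this gives $\Delta_i\ge\epsilon_\ell/2$ for every arm of level $\ell$. Also $\Delta_\circ,\Delta_\top\ge\epsilon_D$.

Now let $i$ belong to a cell $(\ell,w)$ with $w\ne J_\ell$. Every holder of $i$ also holds either $\top$ or a marked arm of a level $k<\ell$. That arm has mean at least $\epsilon_{\ell-1}$. Hence
$$\Delta_i\ge\epsilon_{\ell-1}-q\epsilon_\ell\ge\sqrt W\epsilon_\ell/2.$$

**Upper bound on $c^*$.** Let the path clients sample uniformly. Together they contribute at most $W^D(qnD+1)\le g_1$ to any sum $\sum_m\omega_{i,m}^{-1}$.

Let each worker of level $\ell$ split its time into four equal parts: one for $\top$, one for $\circ$, one spread evenly over its $2qW$ arms of level $\ell$, and one spread evenly over its $2q$ arms in cell $(\ell,J_\ell)$. An arm of level $\ell$ has $g_\ell\le M_i\le2g_\ell$. So $V_i\le9q/g_\ell$ in cell $(\ell,J_\ell)$, and $V_i\le9qW/g_\ell$ in the other cells. In both cases
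$$\frac{V_i}{\Delta_i^2}\le\frac{36q}{g_\ell\epsilon_\ell^2}=\frac H4.$$
For $i\in\{\top,\circ\}$ we have $V_i\le5/g_D$, and the same bound follows. By (1), $c^*\le H$.

**Lower bound on $c^*$.** Let $x$ be the normalised indicator of one worker group of level $D$. This group shares $q$ arms of level $D$ with the client of the true path. Each of them has $\Delta_i\le\epsilon_D$ and $\bar x_i^2=g_D/M_i^2\ge1/(4g_D)$. By Lemma 2.1(b),
$$c^*\ge\frac{2q}{4g_D\epsilon_D^2}=\frac H{288}.\qquad∎$$

## C Proof of Proposition 3.2

We begin with two lemmas about a single block of $n$ Gaussian arms of unit variance. In state $x=0$, all its arms have the same known mean. In state $x=1$, one uniformly chosen arm has its mean raised by $\theta$. The *record* of a sampling strategy is its sequence of pulls and observations.

**Lemma C.1.** *Let $N\theta^2\le\beta^2\le1$. Suppose an adaptive strategy makes at most $nN$ pulls in total in a first stage, and then at most $N\log(1+n)$ pulls of each arm in a second stage. It may end either stage early. Then the laws of its record in the two states are within total variation distance $\beta$.*

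*Proof.* Let $Q_0$ be the law in state $0$. Let $Q_u$ be the law when arm $u$ is raised, and $Q'_u$ the law when it is raised during the second stage only. Bars denote averages over $u$.

Under $Q'_u$, the first stage has a law that does not depend on $u$. The chain rule gives $\sum_u\mathrm{KL}(Q'_u\|Q_u)\le nN\theta^2/2$. By convexity and Pinsker's inequality, $\mathrm{TV}(\bar Q',\bar Q)\le\beta/2$.

Under $Q_0$ and $\bar Q'$, the first stage has the same law. The second stage can be read from an independent table with $N'=\lfloor N\log(1+n)\rfloor$ samples per arm. Let $\Lambda_u$ be the likelihood ratio of this table when arm $u$ is raised. In state $0$, the $\Lambda_u$ are independent, with mean $1$ and variance $e^{N'\theta^2}-1$. The $\chi^2$-divergence of the mixture from the null law is therefore
$$\frac{e^{N'\theta^2}-1}{n}\le\frac{(1+n)^{\beta^2}-1}{n}\le\beta^2.$$
So $\mathrm{TV}(Q_0,\bar Q')\le\beta/2$, and the triangle inequality finishes the proof. ∎

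**Lemma C.2.** *There is a randomised simulator that answers pulls of the block. It starts* closed*, may become permanently* open*, and has the following properties.*

(a) *In each state $x$, its answers have the correct law.*

(b) *Given its random seed and the pulls, its answers while closed and the pull at which it opens do not depend on $x$.*

(c) *Against a deterministic strategy that sees only the answers and makes a bounded number of pulls, it opens with probability equal to the total variation distance between the two laws of the record.*

*Proof.* For a record $y$, let $f_x(y)$ be the joint density in state $x$ of its observations, for its sequence of pulls. Put $\nu=\min\{f_0,f_1\}$. Write $yuz$ for $y$ extended by a pull of arm $u$ with answer $z$. Since $\int f_x(yuz)\,dz=f_x(y)$, we have $\int\nu(yuz)\,dz\le\nu(y)$.

A closed simulator with record $y$ answers $z$ and stays closed with sub-probability density $\nu(yuz)/\nu(y)$. With the remaining probability it opens. At the opening pull and at all later pulls, it draws $z$ with density proportional to $(f_x-\nu)(yuz)$. This gives (b).

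We claim that the density of producing $y$ and being closed is $\nu(y)$, and that of producing $y$ and being open is $(f_x-\nu)(y)$. Assume this for $y$. The closed case for $yuz$ is immediate. The mass that answers the next pull in the open state is
$$(f_x-\nu)(y)+\nu(y)-\int\nu(yuz)\,dz=\int(f_x-\nu)(yuz)\,dz,$$
which gives the open case.

Adding the two densities proves (a). Integrating $\nu$ over the records at which the strategy ends proves (c). ∎

*Proof of Proposition 3.2.* Put $T=Wh/100$ and $\beta=1/(200q)$. A marked arm of level $\ell$ is raised by at most $2q\epsilon_\ell$, and
$$hg_\ell(2q\epsilon_\ell)^2=576\,q^3h/H\le\beta^2.\tag{6}$$
So Lemma C.1 applies to every block of level $\ell$ with $N=hg_\ell$.

**Step 1: A modified experiment.** End the run at $b_r$ if the algorithm stops there or chooses $b_{r+1}>T$.

Replace all observations of the path clients by independent standard Gaussians. By the chain rule and (6), the KL divergence between the modified and original runs is at most
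$$W^DT(q\epsilon_1)^2/2\le hg_1(q\epsilon_1)^2/200\le\beta^2.$$
Probabilities therefore change by at most $0.01$.

Answer the workers' pulls of each block by an independent copy of the simulator, processing simultaneous pulls in a fixed order. By Lemma C.2(a), this leaves the joint law of $\pi=(\pi_1,\dots,\pi_D)$ and the run unchanged.

Let $\xi$ collect the simulators' seeds, the algorithm's randomness, and the noise in all other observations, indexed by client and time. Then $\xi$ is independent of $\pi$, and the run is a function of $(\xi,\pi)$.

**Step 2: The frontier.** We use the following terms.

- A cell is *open* if one of its blocks is open.
- A level is *saturated* if more than $W/2$ of its cells are open.
- A cell is *exposed* if it is open or its level is saturated.
- A cell of level $\ell$ is *busy* once workers have pulled its arms more than $nhg_\ell$ times in total.

Level $\ell$ has $ng_\ell$ workers, so at most $T/h=W/100$ of its cells ever become busy.

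Let $\mathcal F_r$ be generated by $\xi$, the set of cells exposed at $b_r$, and their labels. Suppose $\pi'$ agrees with $\pi$ on the cells exposed at $b_r$ in the run $(\xi,\pi)$. By Lemma C.2(b), the runs $(\xi,\pi)$ and $(\xi,\pi')$ coincide up to $b_r$. Hence the run up to $b_r$ is $\mathcal F_r$-measurable. Moreover, given $\mathcal F_r$, the permutations are independent and uniform subject to the exposed labels.

Let the *frontier* $F_r$ be the first level $\ell$ whose true cell $(\ell,J_\ell)$ is not exposed at $b_r$, with $F_r=D+1$ if there is none. Both $F_r$ and $J_{F_r}$ are $\mathcal F_r$-measurable.

If $F_r=f\le D$, then level $f$ is not saturated, so $\pi_f(J_f)$ is conditionally uniform on at least $W/2$ values. The later permutations are bijections. Hence, on the event $F_r=f$,
$$\mathbb P\big(J_\ell=w\ \big|\ \mathcal F_r,(\pi_k)_{k\ne f}\big)\le2/W\qquad\text{for all }\ell>f\text{ and all }w.\tag{7}$$

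**Step 3: Few levels are lucky.** Let $e_\ell$ be the first instant $b_r$ with $F_r\ge\ell$, if there is one. Call level $\ell$ *lucky* if one of the following occurs during the run.

- (L1) It becomes saturated.
- (L2) Its true cell becomes busy during an interval $(b_r,b_{r+1}]$ with $F_r<\ell$.
- (L3) The instant $e_\ell$ exists, the true cell is not busy at $e_\ell$, and that cell is open by time $e_\ell+h\log(1+n)$.

For (L1), fix a block, and condition on $\pi$ and on all of $\xi$ except the seed of this block. The rest of the system is then a deterministic strategy that sees only the block's answers. End this strategy just before the block's cell becomes busy, or when the run ends. By Lemmas C.1 and C.2(c), the block has opened by then with probability at most $\beta$.

So a cell opens before becoming busy with probability at most $2q\beta=0.01$. The expected number of open cells in a level is thus at most $W/100+W/100$. By Markov's inequality, (L1) has probability at most $0.04$.

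For (L2), let $Z_r$ be the set of cells of level $\ell$ that become busy during $(b_r,b_{r+1}]$, taken to be empty if the run has ended. The instant $b_{r+1}$ is $\mathcal F_r$-measurable. During the interval, the workers of level $\ell$ receive no messages, and no other client uses their simulators. So $Z_r$ is determined by $\mathcal F_r$ and $\pi_\ell$. By (7), the probability of (L2) is at most
$$\sum_r\frac2W\,\mathbb E|Z_r|\le\frac2W\cdot\frac W{100}=0.02.$$

For (L3), condition on $\pi$, fix a block of the true cell, and condition on all of $\xi$ except the seed of this block. Whether $F_r\ge\ell$ depends only on the exposed cells in levels $1,\dots,\ell-1$. So the rest of the system can recognise $e_\ell$ without seeing whether this block is open.

Let the first stage last until $e_\ell$, and let the second stage last for the next $h\log(1+n)$ units of time. End the strategy if the run ends, or if the cell is about to become busy during the first stage. The first stage has at most $nhg_\ell$ pulls. In the second stage, each arm is pulled at most $hg_\ell\log(1+n)$ times, because only $g_\ell$ workers hold it. By Lemmas C.1 and C.2(c) and a union bound over blocks, (L3) has probability at most $2q\beta=0.01$.

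Each level is therefore lucky with probability at most $0.07$. By Markov's inequality, more than $D/2$ levels are lucky with probability at most $0.14$.

**Step 4: Conclusion.** If the algorithm recommends $\circ$ to exactly one path client, let $\hat J$ be the last coordinate of that client's sequence. Otherwise put $\hat J=0$. Let $\mathcal B$ be the event that $\tau\le T$, that $\hat J=J_{D+1}$, and that (ii) fails.

By (7), the probability that the run ends with frontier at most $D$ and $\hat J=J_{D+1}$ is at most $2/W\le0.01$.

Suppose instead that the final frontier is $D+1$. Then $0=e_1\le\dots\le e_{D+1}$ all exist. Let $\ell$ be a level that is not lucky.

- Since (L2) fails, its true cell is not busy at $e_\ell$.
- Since (L1) fails, and the cell is exposed at $e_{\ell+1}$, it is open at $e_{\ell+1}$.
- Since (L3) fails, it follows that $e_{\ell+1}>e_\ell+h\log(1+n)$.

If at least $D/2$ levels are not lucky, their instants $e_{\ell+1}$ satisfy (ii).

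Hence $\mathbb P(\mathcal B)\le0.01+0.14$ in the modified experiment, and $\mathbb P(\mathcal B)\le0.16$ in the original one. By Lemma 3.1, a correct recommendation has $\hat J=J_{D+1}$. So (i) and (ii) both fail with probability at most $0.16+0.25<1/2$. ∎

## D Proofs of Theorems 3.3, 3.4 and 3.6 and Corollary 3.5

By Lemma 3.1, if the expected stopping time under the hard prior is at least $yh$, then $\mathrm{ov}_H\ge10^{-8}y/q^5$. We count arms and clients by (3), and take $x_0$ large enough that $q\ge8$ in each case.

*Proof of Theorem 3.3.* Proposition 3.2 gives $y=\frac12\min\{W/100,\ \frac D2\log(1+n)\}$.

**Case 1:** $\log M\le K^{1/4}$. For large $K$ we have $\Psi=\log K\log M$. Let $W$ be the power of two in $[\Psi,2\Psi)$, and set
$$n=\lfloor K^{1/4}\rfloor,\qquad D=\Big\lfloor\frac{\log M}{6\log W}\Big\rfloor.$$
Since $W\le2\log^2M$, we have $D\ge1$. There are at most $\sqrt K\sqrt M\le M$ clients. Since $qD\le\log M$, there are at most $4K^{3/4}\log K+2\le K$ arms. Finally, $y=\Omega(\Psi/\log\Psi)$ and $q=O(\log\Psi)$.

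**Case 2:** $\log M>K^{1/4}$. Now $K^{1/4}\le\Psi\le\sqrt K$. Set $n=1$, and let $D=W$ be the largest power of two not exceeding $\Psi/(3\log^2K)$. There are $2qW^2+2\le K$ arms. The logarithm of the number of clients is at most $3W\log K\le\Psi/\log K\le\log M$. Finally, $y=W/200=\Omega(\Psi/\log^2\Psi)$ and $q=O(\log\Psi)$. ∎

*Proof of Theorem 3.4.* Set $n=1$ and $D=8R$, and let $W$ be the largest power of two not exceeding $X/(17\log_2X)$. There are at most $17qRW\le K$ arms and at most $W^{24R}\le M$ clients.

Alternative (ii) implies $\mathfrak r\ge4R$, which has probability at most $1/4$ by Markov's inequality. So (i) has probability at least $1/4$, and we may take $y=W/400$. ∎

*Proof of Corollary 3.5.* Let $Y=\alpha\log\frac1{4\delta}\ge\log2$ and $R=\lfloor c'K/(Y\log^6K)\rfloor$, for a small absolute constant $c'$. If $R=0$, the claim follows from $\mathfrak r\ge1$.

Otherwise, apply Theorem 3.4 with $M$ so large that $X=K/R$. Then $X\ge(Y/c')\log^6K\ge x_0$. Every algorithm with at most $R$ expected rounds has overhead at least $cY/c'>Y$. So an almost-optimal algorithm needs more than $R\ge c'K/(2Y\log^6K)$ expected rounds on some instance. ∎

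*Proof of Theorem 3.6.* Let $W$ be the largest power of two not exceeding $X/(7\log_2^2X)$. Set $n=1$ and $D=2\lceil q/\lambda\rceil+2\le3q/\lambda$. There are at most $7q^2W/\lambda\le K$ arms and at most $2^{9q^2/\lambda}\le M$ clients.

Suppose (ii) holds, and write $t_1=\lceil(1+\lambda)^s\rceil$. Then $(1+\lambda)^s\ge t_1/2>h/3$. At least $q/\lambda$ further distinct instants follow $t_1$, and $(1+\lambda)^{1/\lambda}\ge2$. Therefore
$$\tau\ge(1+\lambda)^{s+q/\lambda}>Wh/3.$$
So (ii) implies (i), and we may take $y=W/200$. ∎

## E Proofs of Theorem 5.1 and Corollary 5.2

We first check that the budgets suffice. The largest eigenvalue of $\sum_{i\text{ light}}\phi_i\phi_i^\top$ equals that of the Gram matrix of these vectors. That matrix is nonnegative with row sums at most $\kappa$, so $\rho(p)\le64L\kappa H_k$ in step 1. In step 2, $\rho(p)\le64L\gamma H_k$ by the choice of $\zeta_r$. In step 4, $\rho(p)=242L_k\,\rho(\hat\Delta^{-2})\le484L_kH_k$.

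**Lemma E.1.** *If $H_k\ge c^*(v)$ and every estimate in trial $k$ is within its radius, then the algorithm stops at the end of trial $k$.*

*Proof.* **Step 1: One elimination.** Lemma 2.1(b) and (c) give $\Delta_i^2\ge2/(M_iH_k)$. So each light arm is estimated within $\Delta_i/8$. At the $r$-th elimination, every arm $j$ in a set $C_m$ with $|C_m|\ge2$ thus satisfies
$$|\hat\mu_j-\mu_j|\le\zeta_r+\Delta_j/8.$$

Let $a=a_m^*$, and assume inductively that $a\in C_m$. For $i\in S_m\setminus\{a\}$, write $\Delta_{i,m}=\mu_a-\mu_i$, so that $\Delta_i,\Delta_a\le\Delta_{i,m}$. For $i\in C_m\setminus\{a\}$ we get $\hat\mu_i-\hat\mu_a\le2\zeta_r$, so $a$ is not removed. We also get $\hat\mu_i\le\mu_a+\zeta_r$, so $\max_{j\in C_m}\hat\mu_j$ is within $\zeta_r+\Delta_a/8$ of $\mu_a$. Hence
$$|d_{i,m}-\Delta_{i,m}|\le2\zeta_r+\Delta_{i,m}/4.$$
It follows that
$$i\text{ is kept}\ \Rightarrow\ \Delta_{i,m}\le8\zeta_r,\qquad i\text{ is removed}\ \Rightarrow\ \tfrac12\Delta_{i,m}\le d_{i,m}\le\tfrac52\Delta_{i,m}.\tag{8}$$

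By (8), every arm in $U_{r+1}$ has $\Delta_i\le8\zeta_r$. Lemma 2.1(b) gives
$$\rho(\mathbf 1_{U_{r+1}})\le64\zeta_r^2\,\rho(\Delta^{-2})\le32\zeta_r^2H_k=\rho(\mathbf 1_{U_r})/\gamma.\tag{9}$$

**Step 2: The set $U_{P+1}$ is empty.** Suppose not, and let $\underline M_r=\min_{i\in U_r}M_i$. By Lemma 2.1(c),
$$1/\underline M_r\le\rho(\mathbf 1_{U_r})\le K/\underline M_r\qquad\text{for }r\le P+1.\tag{10}$$
Then (9) gives $1/M\le K/\gamma^P$, which rules out the first condition in (4).

Assume the second condition, and let $s=\lfloor5\log_2K\rfloor+1\le6\log_2K$. By (9) and (10),
$$\underline M_{r+s}\ge2^s\underline M_r/K>K^4\underline M_r.$$
So the intervals $I_r=[\underline M_r/K^2,\ K^2\underline M_r]$, for $r=1,1+s,1+2s,\dots$ up to $P+1$, are disjoint. There are more than $P/s\ge2K/\kappa$ of them.

Fix such an $r$ and an arm $i\in U_r$ with $M_i=\underline M_r$. For every arm $j$,
$$\langle\phi_i,\phi_j\rangle\le\sqrt{\min\{M_i,M_j\}/\max\{M_i,M_j\}}\le1.$$
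The arms with $M_j\notin I_r$ therefore contribute less than $1$ in total to $\sum_j\langle\phi_i,\phi_j\rangle$. Since $i$ is heavy, more than $\kappa-1\ge\kappa/2$ arms have $M_j\in I_r$. Summing over the disjoint intervals gives more than $K$ arms, a contradiction.

**Step 3: Verification.** Since $U_{P+1}=\emptyset$, we have $\zeta_{P+1}=0$. By (8), $C_m=\{a_m^*\}$ for all $m$, and $\frac12\Delta_i\le\hat\Delta_i\le\frac52\Delta_i$ for all $i$. So $\rho(\hat\Delta^{-2})\le4\rho(\Delta^{-2})\le2H_k$, and the trial is not void. In (5), the right side is at most $\frac5{11}\Delta_{i,m}$ and the left side is at least $\frac6{11}\Delta_{i,m}$. The algorithm stops. ∎

*Proof of Theorem 5.1.* A wrong recommendation can pass (5) only if some estimate in step 4 misses its radius. Over all trials, this has probability at most
$$\sum_{k\ge0}2Ke^{-L_k}\le\frac\delta8\sum_{k\ge0}\frac1{(k+1)^2}<\delta.$$

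By Lemma E.1, given the past, a trial $k\ge k^*$ fails to stop with probability at most $2(P+2)Ke^{-L}=1/(2A)$. So trial $k^*+j$ is started with probability at most $(2A)^{-j}$. This proves almost sure termination and the bound on $\mathbb E_v[\mathfrak r]$.

A batch with budget $z$ that starts at time $t$ ends by time $(1+\lambda)(t+z+1)$. Since $H_k\ge K$, there is an absolute constant $C'$ such that the quantities $z+1$ sum to at most
$$E_k=C'H_k(1+\kappa+P\gamma)L$$
over the first $P+1$ batches of trial $k$, and $z+1\le E'_k=C'H_kL_k$ for its last batch.

Let $T_k$ be the time at which trial $k$ is scheduled to end, with $T_{-1}=0$. Then $T_k\le\frac A2(T_{k-1}+E_k)+2E'_k$. Since $AE_{k-1}=E_k$ and $AE'_{k-1}\le E'_k$, induction gives $T_k\le AE_k+4E'_k$. Therefore
$$\mathbb E_v[\tau]\le\sum_{j\ge0}(2A)^{-j}T_{k^*+j}\le C'H_{k^*}\sum_{j\ge0}2^{-j}\big[A(1+\kappa+P\gamma)L+4L_{k^*+j}\big].$$
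Since $L_{k^*+j}\le L_{k^*}+2\log(j+1)$, this is the stated bound. ∎

*Proof of Corollary 5.2.* Take $H_0=H$. On $\mathcal P_H$ we then have $k^*=0$ and $H\le300\,c^*(v)$. By Theorem 5.1, it suffices to bound $A(1+\kappa+P\gamma)L$ for admissible parameters.

(a) Take $\lambda=0$ and $\gamma=2$. If $\Psi=\sqrt K$, take $\kappa=\sqrt K$ and $P=\lceil12\sqrt K\log_2K\rceil$, which gives $O(\sqrt K\log^2K)$. Otherwise $\log M\le\sqrt K$, and the choice $\kappa=0$, $P=\lfloor\log_2(KM)\rfloor+1$ gives $O(\log K\log M)$.

(b) Take $\lambda=0$, and let $P_0=\lfloor R/2\rfloor-2\ge R/7$. Any $P\le P_0$ gives $\mathbb E_v[\mathfrak r]\le R$. For the first bound, take $P=\min\{P_0,\lceil\sqrt K\rceil\}$, $\kappa=12(K/P)\log_2K$ and $\gamma=2$. For the second, take $P=P_0$, $\kappa=0$ and $\gamma=2(KM)^{1/P}$.

(c) For the first bound, take $\kappa=\sqrt K+\lambda K\log_2K$, $\gamma=2$ and $P=\lceil12(K/\kappa)\log_2K\rceil$. Then $P=O(\sqrt K\log K)$ and $\lambda P\le13$, so $A=O(1)$ and $L=O(\log K)$. For the second, take $\kappa=0$, $P=\lceil\sqrt{\log(KM)}\rceil$ and $\gamma=2e^P$. Each of $A$, $P\gamma$ and $L$ is then $e^{O(P)}$. ∎
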